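# The Number of Lorenz-Optimal Solutions in Random Multiobjective Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lorenz dominance refines Pareto dominance by a preference for fair tradeoffs. It usually leaves few solutions undominated, although in the worst case it eliminates none. This paper determines how many it leaves on average. We consider $N$ independent uniform reward vectors with $n$ objectives, that is, the deterministic policies of a one-state multiobjective Markov decision process with random rewards. The expected number of Lorenz-optimal solutions increases with $N$ to a finite limit, and we prove that this limit is $\exp(\Theta(n^{1/5}))$. More generally, we determine the number for all $N$ and $n$, up to an absolute constant in the exponent, both in expectation and with high probability. We also show that the expectation remains bounded in the number of actions for processes with several states and arbitrary transitions.

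## 1 INTRODUCTION

When a plan affects several agents or is judged on several criteria, its value is a vector, and the first task is to discard the dominated vectors. Multiobjective Markov Decision Processes (MOMDPs) are a standard model for such problems. Pareto dominance tends to discard too little, particularly when there are many objectives.

Perny, Weng, Goldsmith and Hanna [15] proposed keeping only the Lorenz-optimal tradeoffs of a MOMDP, which are those of interest when rewards should be shared fairly. They observe that these are often far fewer than the Pareto-optimal ones, and they run their experiments on randomly drawn rewards. They also construct an instance with exponentially many tradeoffs, all Lorenz-optimal. Their observation therefore has no worst-case explanation. This raises a question: *how many solutions of a random instance are Lorenz-optimal?*

For Pareto dominance the answer is classical. Among $N$ independent uniform points of $[0,1]^n$, the expected number of Pareto optima is asymptotic to $(\ln N)^{n-1}/(n-1)!$ for fixed $n$ [2, 4]. Growing dimensions have been studied recently [12]. Baryshnikov [3] classified the possible growth rates in $N$ for polyhedral cone orders on a fixed polytope, a setting that includes Lorenz dominance once coordinates are sorted.

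Less is known about the role of the dimension under Lorenz-type orders. Two random points of a simplex are comparable under majorization with a probability that vanishes as the dimension grows [8, 13]. Extreme-value limit laws for majorization appear in [5]. For cost vectors, $n^{O(1/\varepsilon)}$ solutions suffice to approximate all symmetric monotone norms [11], but this does not bound the exact Lorenz set. To the best of our knowledge, the dependence of its average size on $n$ has not been determined.

In this paper we determine this dependence. However large $N$ is, the expected size of the Lorenz set is at most $\exp(O(n^{1/5}))$, and the exponent $1/5$ is exact. For instance, with $N=2^{n-1}$ solutions, at least half are Pareto-optimal on average, whereas only $\exp(\Theta(n^{1/5}))$ are Lorenz-optimal. The proof shows that the Lorenz set has about as many elements as there are statistically distinguishable generalized Gini functions. This links the problem to the estimation of concave sequences.

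Section 2 recalls the necessary definitions. Section 3 gives an exact formula for the expected size of the Lorenz set and states the main theorem, which is proved in Section 4. Section 5 considers correlated objectives and processes with several states.

## 2 BACKGROUND

### 2.1 MULTIOBJECTIVE MDPS AND LORENZ DOMINANCE

A MOMDP $\langle S,A,p,r\rangle$ has finite sets of states and actions, transition probabilities $p$, and rewards $r(s,a)\in\mathbb R^n$. Given a discount factor $\gamma<1$ and an initial distribution $\mu$, the *value vector* of a deterministic policy $\pi:S\to A$ is its expected discounted total reward. We multiply value vectors by $1-\gamma$, which changes no comparison.

Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted components of $x$, and let $L_k(x)=x_{(1)}+\dots+x_{(k)}$.

**Definition 1** *We write $y\succsim_L x$ if $L_k(y)\ge L_k(x)$ for all $k$. Vector $y$ L-dominates $x$ if, in addition, one inequality is strict. The Lorenz set $\mathrm{LND}(X)$ consists of the elements of $X$ that no element of $X$ L-dominates.*

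A *generalized Gini function* [17] has the form $\sum_k\lambda_kL_k$, with $\lambda\ge0$ and $\lambda\ne0$.

**Definition 2** *The Gini set $\mathrm G(X)$ consists of the elements of $X$ that are the unique maximizer in $X$ of some generalized Gini function.*

Clearly $\mathrm G(X)\subseteq\mathrm{LND}(X)$.

### 2.2 RANDOM INSTANCES

Until Section 5, $X$ consists of $N\ge2$ independent uniform points of $[0,1]^n$, with $n\ge2$. These are the value vectors of the deterministic policies of a one-state MOMDP with $N$ actions and independent uniform rewards. The same model describes deterministic planning with $N$ reachable goals and independent uniform rewards at the goals.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We will use the following result of Bronshtein [6] (see also [9, Theorem 3.2]).

**Theorem 1** *For $0<\delta\le1$, the concave $2$-Lipschitz functions on $[1,4]$ that vanish at $1$ can be partitioned into at most $\exp(C\delta^{-1/2})$ sets of diameter at most $\delta$ in the supremum norm.*

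## 3 CARDINALITY OF THE LORENZ SET

### 3.1 AN EXACT FORMULA

We describe $x\in[0,1]^n$ by its *gap vector* $d$, where $d_j=x_{(j+1)}-x_{(j)}$ and $x_{(n+1)}=1$. Let $g^k$ be the vector with components $g^k_j=\min(j,k)$. Then

$$k-L_k(x)=\langle g^k,d\rangle .$$

Hence $y\succsim_L x$ exactly when the gap vector of $y$ belongs to

$$D(d)=\{d'\in\mathbb R^n_+:\ \langle g^k,d'\rangle\le\langle g^k,d\rangle\ \text{ for all }k\}.$$

Write $|d|=\sum_jd_j=\langle g^1,d\rangle$, and define

$$U(d)=n!\,\mathrm{vol}\,D(d)\,/\,|d|^n .$$

This quantity depends only on the direction $d/|d|$.

The gap vector of a uniform point has density $n!$ on the simplex $\{d\ge0:|d|\le1\}$. Thus $|d|^n$ is uniform on $[0,1]$ and independent of the direction. The direction is distributed as that of a vector of independent standard exponentials.

For a positive vector $w$, let $P_w$ and $E_w$ refer to the density

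$$f_w(d)=\prod_j w_je^{-w_jd_j}\qquad(d\in\mathbb R_+^n).$$

We use the subscript $1$ for $w=\mathbf 1=g^1$.

**Proposition 1** *We have $1/n!\le U\le1$ and*

$$E|\mathrm{LND}(X)|=E_1\Big[\sum_{i=0}^{N-1}(1-U)^i\Big]\le E_1[\min(N,1/U)].\tag{1}$$

*In particular, as $N\to\infty$, the expectation increases to the finite limit $\nu_n=E_1[1/U]$.*

*Proof:* Since $g^1\le g^k\le g^n$, the set $D(d)$ contains the simplex $\{d'\ge0:\langle g^n,d'\rangle\le|d|\}$ and is contained in $\{d'\ge0:|d'|\le|d|\}$. Their volumes are $|d|^n/n!^2$ and $|d|^n/n!$, which gives the bounds on $U$.

A point with gap vector $d$ is L-dominated by an independent uniform point with probability $|d|^nU(d)$. Therefore

$$E|\mathrm{LND}(X)|=E_1\Big[N\int_0^1(1-tU)^{N-1}dt\Big]=E_1\Big[\frac{1-(1-U)^N}{U}\Big].\qquad\square$$

**Example 1** *For $n=2$, we have $U=1-u^2/2$, where $u=d_1/|d|$ is uniform on $[0,1]$. Hence $\nu_2=\sqrt2\ln(1+\sqrt2)\approx1.246$. A bi-objective instance has fewer than $1.25$ Lorenz-optimal solutions on average, against about $\ln N$ Pareto-optimal ones.*

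### 3.2 DEPENDENCE ON THE NUMBER OF OBJECTIVES

Proposition 1 only gives $\nu_n\le n!$. To state the true order, set

$$\ell=\min(\ln N,n),\qquad \rho=\min\big(\ell,\ \ln(en/\ell)\big),\qquad \Psi=\ell^{1/5}\rho^{4/5}.$$

Note that $\ln2\le\Psi\le\ell$.

**Theorem 2** *For all $N,n\ge2$,*

$$e^{c\Psi}\le E|\mathrm G(X)|\le E|\mathrm{LND}(X)|\le e^{C\Psi}.$$

*With probability at least $1-Ce^{-c\Psi}$, the same inequalities hold without the expectations. In particular, $\nu_n=\exp(\Theta(n^{1/5}))$.*

Table 1 displays the main regimes. The Lorenz set has expected size $N^{o(1)}$ exactly when $\ln N/\ln n\to\infty$. By contrast, a given point is Pareto-dominated with probability at most $N2^{-n}$, so Pareto dominance removes almost nothing until $N$ is exponential in $n$.

| Number of solutions | $\ln E\lvert\mathrm{LND}(X)\rvert$ |
|---|---|
| $N\le n$ | $\Theta(\ln N)$ |
| $n\le N\le e^{\sqrt n}$ | $\Theta\big((\ln N)^{1/5}(\ln n)^{4/5}\big)$ |
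| $N\ge2^{n-1}$ | $\Theta(n^{1/5})$ |

Table 1: Size of the Lorenz set of a random instance

## 4 PROOF OF THE MAIN THEOREM

### 4.1 GINI FUNCTIONS AS CONCAVE SEQUENCES

Let $\mathcal W$ be the set of vectors $w=\sum_k\lambda_kg^k$ with $\lambda\ge0$ and $\lambda\ne0$. Maximizing $\sum_k\lambda_kL_k$ amounts to minimizing $\langle w,d\rangle$. With the convention $w_0=0$, we have $w_j-w_{j-1}=\sum_{k\ge j}\lambda_k$. Thus $w$ is positive, nondecreasing and concave, and $w_j/j$ is nonincreasing.

Let $\mathcal C\subseteq\mathbb R^n_+$ be a measurable cone, not necessarily convex. The substitution $d_j\mapsto w_jd_j$ gives

$$n!\,\mathrm{vol}\{d\in\mathcal C:\langle w,d\rangle\le t\}=P_w(\mathcal C)\,t^n\Big/\prod_jw_j.\tag{2}$$

For $t=1$, integration along rays shows that the left side equals $E_1[1_{\mathcal C}(|d|/\langle w,d\rangle)^n]$. Consequently

$$q_w(d)=\Big(\frac{|d|}{\langle w,d\rangle}\Big)^n\prod_jw_j$$

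is the density of the direction under $P_w$ with respect to its law under $P_1$. In other words, $q_w=E_1[f_w/f_1\mid d/|d|\,]$.

The exponent $1/5$ has the same origin here as in convex regression [10]. A concave sequence has room for $m$ independent bumps of width $n/m$ and height $m^{-2}$. A bump is detectable from one gap vector when $(n/m)m^{-4}\gtrsim1$, that is, when $m\lesssim n^{1/5}$.

### 4.2 THE LOWER BOUND

We use a hypercube of perturbations, in the manner of Assouad [1]. Let $\kappa>0$ be a sufficiently small absolute constant. Assume first that $\Psi$ exceeds a sufficiently large constant, so that $\kappa\ell\ge1$.

**Proposition 2** *There are an integer $B\in[\kappa\Psi/2,\,2\kappa\ell]$, vectors $w^\sigma\in\mathcal W$ indexed by $\sigma\in\{-1,1\}^B$, and a map $\hat\sigma(d)\in\{-1,1\}^B$ depending only on the direction of $d$, such that for $w=w^\sigma$:*

*(a) $E_wq_w\le N^{1/4}$;*

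*(b) under $P_w$, the vector $\hat\sigma(d)$ differs from $\sigma$ in more than $B/4$ places with probability at most $e^{-2B/25}$.*

*Proof:* Put

$$R=\lceil\kappa\rho\rceil,\quad m=\lfloor(2\kappa\ell/R)^{1/5}\rfloor\ge1,\quad B=Rm,\quad i_1=\lfloor\log_2n\rfloor-R.$$

Then $\kappa\Psi/2\le B\le Rm^5\le2\kappa\ell$. Since $2^R\le2en/\ell$, we also have $2^{i_1}\ge\ell/(4e)\ge m^5/(8e\kappa)$.

For each $i$ with $i_1\le i<i_1+R$, choose $m$ disjoint integer intervals $J=(k,k+3b]$ in $(2^i,2^{i+1}]$, where $b=\lfloor2^i/(3m)\rfloor\ge2^i/(6m)$. For each of these $B$ intervals, define

$$\chi^J=11b^{-3/2}(g^k+3g^{k+b}+3g^{k+2b}+g^{k+3b}),$$
$$\psi^J=11b^{-3/2}(g^k-3g^{k+b}+3g^{k+2b}-g^{k+3b}).$$

The second bracket vanishes outside $J$ and interpolates linearly the values $0,-b,b,0$ at $k,k+b,k+2b,k+3b$. Hence $\sum_j\psi^J_j=0$ and $\|\psi^J\|_2^2\ge121/3$.

Let $\bar w=\beta\mathbf 1+\sum_J\chi^J$, with $\beta$ chosen so that $\bar w_n=1$, and let

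$$w^\sigma=\bar w+\sum_J\sigma_J\psi^J.$$

For an interval at level $i$, the vectors $\chi^J\pm\psi^J$ belong to $\mathcal W$, are bounded by $Cm^{3/2}2^{-i/2}$, and are constant for $j\ge2^{i+1}$. Summing over the intervals gives $1-\beta\le Cm^{5/2}2^{-i_1/2}\le1/4$. Thus $w=w^\sigma$ belongs to $\mathcal W$ and has components in $[3/4,1]$. The same summation gives

$$1-w_j\le\frac{Cm^{5/2}}{\sqrt{\max(j,2^{i_1})}},\qquad\text{hence}\qquad\sum_j(1-w_j)^2\le Cm^5R\le C\kappa\ell .$$

Jensen's inequality now yields (a):

$$E_wq_w=E_1q_w^2\le E_1(f_w/f_1)^2=\prod_j\frac{w_j^2}{2w_j-1}\le e^{2\sum_j(1-w_j)^2}\le N^{1/4}.$$

Let $\hat\sigma_J(d)$ be the sign of $-\sum_{j\in J}\psi_j^J\bar w_jd_j$. Since $\sum_j\psi_j^J=0$, this statistic has mean $\sigma_J\sum_j(\psi^J_j)^2/w_j$ under $P_w$. Its variance is at most $2\|\psi^J\|_2^2$. By Chebyshev's inequality, $\hat\sigma_J\ne\sigma_J$ with probability at most $2/\|\psi^J\|_2^2<1/20$. These events are independent, so Hoeffding's inequality gives (b). □

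We now show that the best point of $X$ for $w^\sigma$ reveals most of $\sigma$. Fix $w=w^\sigma$. Let $H=e^{B/25}\le N^{1/4}$, and define $t$ by $Nt^n=H\prod_jw_j$. Call a point *good* if its gap vector satisfies $\langle w,d\rangle\le t$.

By (a) and Markov's inequality, the cone $\{q_w\le N/H\}$ has $P_w$-probability at least $1/2$. In this cone, $\langle w,d\rangle\le t$ implies $|d|\le1$. By (2), a uniform point is therefore good with probability at least $H/(2N)$. So $X$ has no good point with probability at most $e^{-H/2}\le2/H$.

By (2) and (b), the expected number of good points whose $\hat\sigma$ makes more than $B/4$ errors is at most $H\cdot H^{-2}$. Hence, with probability at least $1-3/H$, the almost surely unique minimizer of $\langle w^\sigma,d\rangle$ in $X$ has $\hat\sigma$ within Hamming distance $B/4$ of $\sigma$.

By Markov's inequality, with probability at least $1-6/H$ this holds for at least half of all $\sigma$. A Hamming ball of radius $B/4$ has at most $2^Be^{-B/8}$ elements. Therefore

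$$P\big(|\mathrm G(X)|\ge\tfrac12e^{B/8}\big)\ge1-6e^{-B/25}.$$

This proves both lower bounds when $\Psi$ is large.

When $\Psi$ is bounded, the probability statement is vacuous for large $C$, and it suffices to show that $E|\mathrm G(X)|\ge1+c$. Let $q=\max(q_{g^1},q_{g^2})=\max(1,q_{g^2})$. By (2), for one of these two weight vectors, a point with gaps $d$ is beaten by an independent point with probability at most $|d|^n/q(d)$. The computation of Proposition 1 then gives $E|\mathrm G(X)|\ge1+E_1(1-1/q)$. Finally,

$$q_{g^2}=\tfrac12\Big(1-\frac{d_1}{2|d|}\Big)^{-n}\ge\tfrac12e^{3/4}>1$$

whenever $d_1/|d|\ge3/(2n)$. This event has probability $(1-3/(2n))^{n-1}\ge c$.

### 4.3 THE UPPER BOUND: LIKELIHOOD AND SCALES

By Markov's inequality, it suffices to bound the expectation. Fix a sufficiently large absolute constant $i_0$, and put $k_0=2^{i_0}$. If $n<2k_0$, the bound $\nu_n\le n!$ suffices. If $N\le en$, then $\Psi\ge\frac12\ln N$, and the bound $N$ suffices. We may therefore assume that $n\ge2k_0$ and $\ell\ge\ln(en)$. Then $\rho=\ln(en/\ell)$, and

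$$\ln(en)=\ln\ell+\rho\le5\ell^{1/5}+\rho\le6\Psi.\tag{3}$$

Let $\bar\ell=\ln N$ if $\ln N\le n$, and $\bar\ell=n^2$ otherwise. In both cases $\min(N,1/U)\le e^{\bar\ell}$. Define

$$K(w)=\sum_j\Big(\ln w_j-1+\frac1{w_j}\Big),\qquad\mathcal W_0=\{w\in\mathcal W:K(w)\le\bar\ell\}.$$

We will bound the integrand of (1) by a likelihood ratio over $\mathcal W_0$. Write $1/w$ for the componentwise inverse of $w$.

**Proposition 3** *For every positive vector $d$, some $\hat w$ maximizes $f_w(d)$ over $\mathcal W$. Moreover:*

*(a) $D(1/\hat w)\subseteq D(d)$ and $f_{\hat w}(d)=e^{-n}\prod_j\hat w_j$;*

*(b) if $\hat w\notin\mathcal W_0$, then $f_w(d)\ge e^{\bar\ell}f_1(d)$ for some $w\in\mathcal W_0$.*

*Proof:* The function $w\mapsto f_w(d)$ is continuous on the closed cone $\mathcal W\cup\{0\}$ and vanishes at $0$ and at infinity. So $\hat w$ exists. The derivative of $\ln f_w(d)$ at $\hat w$ in direction $g^k$ is $\langle g^k,1/\hat w-d\rangle\le0$. In direction $\hat w$, it is $n-\langle\hat w,d\rangle=0$. This proves (a).

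For (b), choose $w$ on the segment from $\mathbf 1$ to $\hat w$ with $K(w)=\bar\ell$. Along this segment the log-likelihood is concave and maximal at $\hat w$, so it is nondecreasing. Thus $\sum_j(w_j-1)(1/w_j-d_j)\ge0$, and

$$\ln\frac{f_w(d)}{f_1(d)}=\sum_j\big(\ln w_j-(w_j-1)d_j\big)\ge K(w).\qquad\square$$

Let $i_*=\lfloor\log_2n\rfloor-1$. We divide $(k_0,n]$ into the blocks $I_i=(2^i,2^{i+1}]$ for $i_0\le i<i_*$ and $I_{i_*}=(2^{i_*},n]$. Thus $2^i\le|I_i|\le3\cdot2^i$.

For $w\in\mathcal W$, put $\omega_i=w_{2^i}$ and $\tau_i=1-\omega_{i-1}/\omega_i\in[0,1/2]$. Concavity gives, for $j\in I_i$,

$$\omega_i\le w_j\le4\omega_i,\qquad w_j-w_{j-1}=\sum_{k\ge j}\lambda_k\le2^{1-i}\tau_i\omega_i.\tag{4}$$

The next proposition assigns a resolution $m_i$ to each block.

**Proposition 4** *To each $w\in\mathcal W_0$ one can assign positive integers $m_i$, for $i_0\le i\le i_*$, such that*

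$$(2^i\tau_i^2)^{1/5}\le m_i\le3\cdot2^{i/5},\qquad\tfrac12\le\frac{m_{i+1}}{m_i}\le2,\qquad\sum_im_i\le C\Psi.$$

*Proof:* Set $m_i'=1+\lfloor(2^i\tau_i^2)^{1/5}\rfloor$ and $m_i=\max_h\lceil2^{-|i-h|}m'_h\rceil$. The first two properties follow, and $\sum_im_i\le4\sum_im_i'$. If $\ell=n$, the third property follows by summing $3\cdot2^{i/5}$.

Otherwise $K(w)\le\ell$. On the range $(2^{i-2},2^{i-1}]$ we have $w_j\le(1-\tau_i)\omega_i$. On the range $(3\cdot2^{i-2},2^i]$, concavity gives $w_j\ge(1-\tau_i/2)\omega_i$. Hence $|\ln w_j|\ge\tau_i/4$ throughout one of these two ranges. Each $j$ belongs to at most two such ranges, and $\ln t-1+1/t\ge c\min(1,\ln^2t)$. It follows that $\sum_i2^i\tau_i^2\le C\ell$.

In the sum $\sum_i(2^i\tau_i^2)^{1/5}$, the indices with $2^i\le\ell$ contribute at most $C\ell^{1/5}$. There are at most $C\rho$ other indices, and by Hölder's inequality they contribute at most $C\ell^{1/5}\rho^{4/5}$. By (3), the number of blocks is also at most $C\Psi$. □

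### 4.4 THE UPPER BOUND: VOLUME OF THE DOMINATING REGION

We next show that $D(1/w)$ is large. As in [8, 13], dominance becomes a positivity condition on an integrated random walk. Here the walk must also remain small, so we confine it to a tube, with the scaling familiar from integrated Brownian motion [14]. We start with a standard estimate.

**Proposition 5** *For all $M,\delta>0$ there are $b_0,\alpha>0$ with the following property. Let $b\ge b_0$, let $a_1,\dots,a_b\in[1/4,1]$, and let $\xi_1,\dots,\xi_b$ be independent standard exponentials. Put $\Xi_t=b^{-1/2}\sum_{j\le t}a_j(\xi_j-1)$. Then, for every $M$-Lipschitz function $\varphi$ on $[0,1]$ with $\varphi(0)=0$,*

$$P\Big(\max_{t\le b}|\Xi_t-\varphi(t/b)|\le\delta\Big)\ge\alpha.$$

*Proof:* Cut $\{1,\dots,b\}$ into $h$ runs of nearly equal length. Over one run, the increment of $\Xi$ has variance between $1/(32h)$ and $2/h$, while $\varphi$ changes by at most $2M/h$. Take $h$ large in terms of $M$ and $\delta$, and then $b$ large. By the Berry–Esseen theorem, the two increments agree within $\delta/(3h)$ with probability at least $c\delta/\sqrt h$. By Kolmogorov's inequality, $\Xi$ moves more than $\delta/3$ away from its value at the start of the run with probability at most $18/(h\delta^2)$.

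Fix $h$ so that the second bound is at most half of the first and $2M/h\le\delta/3$. The runs are independent. With probability at least $(c\delta/(2\sqrt h))^h$, the increments agree and the movement is small in every run. The total deviation is then at most $\delta$. □

**Proposition 6** *For every $w\in\mathcal W_0$, we have $\mathrm{vol}\,D(1/w)\ge e^{-C\Psi}e^n/\prod_jw_j$.*

*Proof:* Draw $d'$ from $P_w$, so that $d'_j=\xi_j/w_j$ with independent standard exponentials $\xi_j$. For $0\le k\le n$, define

$$Y(k)=\sum_{j>k}\frac{\xi_j-1}{w_j},\qquad Z(k)=Z(n)+\sum_{k\le k'<n}Y(k'),$$

where $Z(n)$ is a constant chosen below. Then

$$\langle g^k,1/w-d'\rangle=Z(k)-Z(0).\tag{5}$$

*Step 1: cells.* Cut each block $I_i$ into $m_i$ cells of nearly equal length. Their lengths $b$ lie between $2^i/(2m_i)$ and $4\cdot2^i/m_i$, and in particular $b\ge2^{4i_0/5}/6$. Give a cell $J\subseteq I_i$ of length $b$ the units

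$$y_J=b^{1/2}/\omega_i,\qquad z_J=b^{3/2}/\omega_i.$$

By Proposition 4, the units of adjacent cells differ by at most an absolute factor, independent of $i_0$. Let $Z(n)$ be the unit $z_J$ of the rightmost cell.

We reveal the cells from right to left. Say that $J=(k-b,k]$ *succeeds* if

$$0\le Z\le Cz_J\ \text{ on }[k-b,k],\qquad z_J\le Z(k-b)\le3z_J,\qquad|Y(k-b)|\le y_J.$$

*Step 2: each cell succeeds with constant probability.* Condition on the variables to the right of $J$, and suppose that all cells there have succeeded. Then $(z,y)=(Z(k)/z_J,\,Y(k)/y_J)$ belongs to a fixed compact subset of $(0,\infty)\times\mathbb R$.

Let $F$ be the exponential of the cubic polynomial determined by

$$F(0)=z,\quad F'(0)=y,\quad F(1)=2,\quad F'(1)=0.$$

By compactness, $1/M\le F\le M$ and $|F''|\le M$ on $[0,1]$, for a constant $M\geq 2$ independent of $i_0$.

Apply Proposition 5 with $\varphi=F'-y$, tolerance $\delta=1/(2M)$, and the coefficients $\omega_i/w_j$ in reverse order. With probability at least $\alpha$, the value $Y(k-t)/y_J$ is within $\delta$ of $F'(t/b)$ for all $t\le b$. On this event,

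$$\frac{Z(k-t)}{z_J}=z+\frac1b\sum_{s=1}^t\frac{Y(k-s)}{y_J}$$

is within $\delta+M/b\le1/M$ of $F(t/b)$. So $J$ succeeds.

*Step 3: the first coordinates.* Let $\mathcal E$ be the event that all cells succeed and that $\xi_j\le1/2$ for all $j\le k_0$. Its probability is at least $c\,\alpha^{\sum_im_i}\ge e^{-C\Psi}$. The leftmost cell has length at most $3k_0$. Hence, on $\mathcal E$,

$$Z(0)=Z(k_0)+k_0Y(k_0)+\sum_{j\le k_0}\frac{j(\xi_j-1)}{w_j}\le\frac{18k_0^{3/2}-k_0^2/4}{\omega_{i_0}}\le0 .$$

On $[0,k_0]$ the sequence $Z$ is concave and satisfies $|Z|\le C/w_1$. On $[k_0,n]$ it is nonnegative. Thus $Z(k)\ge Z(0)$ for all $k$, and (5) shows that $d'\in D(1/w)$.

*Step 4: from probability to volume.* On $\mathcal E$, relations (4) and (5), together with $\sum_k\lambda_k=w_1$, give

$$n-\langle w,d'\rangle=\sum_k\lambda_k\big(Z(k)-Z(0)\big)\le C+C\sum_i\frac{\tau_i}{2^i}\Big(\frac{2^i}{m_i}\Big)^{3/2}\le C+C\sum_im_i.$$

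The last step uses $2^{i/2}\tau_i\le m_i^{5/2}$. Hence $f_w(d')\le e^{C\Psi}e^{-n}\prod_jw_j$ on $\mathcal E$. Dividing the probability of $\mathcal E$ by this bound gives the result. □

### 4.5 THE UPPER BOUND: INTEGRATING THE MAXIMUM LIKELIHOOD

The remaining quantity is known in information theory as a Shtarkov integral [16]. We bound it by a covering followed by a local estimate, a scheme used for instance in [7].

**Proposition 7** $\displaystyle\int_{\mathbb R^n_+}\sup_{w\in\mathcal W_0}f_w\le e^{C\Psi}$.

*Proof: Step 1: classes.* Put $\epsilon_i=(m_i/2^i)^{1/2}$. Proposition 4 gives

$$\tau_i\le m_i^2\epsilon_i,\qquad\epsilon_{i-1}\le2\epsilon_i,\qquad\epsilon_i\le2^{1-2i_0/5}\le1/248.$$

Define $\phi_i$ on $[1,4]$ by

$$w_j=\omega_i\big(1+m_i^2\epsilon_i\,\phi_i(j/2^i)\big)\qquad(j\in I_i\cup\{2^i\}),$$

interpolating linearly and extending by a constant. By (4), $\phi_i$ is concave, nonnegative and $2$-Lipschitz, with $\phi_i(1)=0$.

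We classify the vectors of $\mathcal W_0$ by three pieces of data.

1. The sequence $(m_i)$. Its sum is at most $C\Psi$, so there are at most $2^{C\Psi}$ possibilities.
2. The integers $\lfloor(\ln\omega_i)/\epsilon_i\rfloor$. Since $K(w)\le n^2$ implies $|\ln\omega_{i_0}|\le n^2+1$, the first has at most $Cn^2$ values. Since $0\le\ln(\omega_i/\omega_{i-1})\le2\tau_i$, each later one has at most $Cm_i^2$ values given its predecessor.
3. For each $i$, the set containing $\phi_i$ in the partition of Theorem 1 with $\delta=m_i^{-2}$. There are at most $e^{Cm_i}$ possibilities.

By (3), there are at most $e^{C\Psi}$ classes. It therefore suffices to prove the bound for a single class.

Fix a member $v$ of the class, and let $\omega_i$ now refer to $v$. Every $w$ in the class satisfies $|w_j/v_j-1|\le3\epsilon_i$ on $I_i$. Hence

$$|w_j-v_j|\le12\epsilon_i\omega_i\qquad(j\in I_i).\tag{6}$$

*Step 2: variation of $w-v$.* On $I_i$, the increments of $v$ are monotone and lie in $[0,\,2m_i^2\epsilon_i\omega_i/2^i]$. We can therefore cut $I_i$ into at most $2m_i$ intervals $J$, of length at most $4\cdot2^i/m_i$, on each of which the increments vary by at most $2m_i\epsilon_i\omega_i/2^i$. These intervals depend only on $v$.

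On such an interval, $v$ is within $8\epsilon_i\omega_i$ of an affine sequence $u$. The sequences $v-u$ and $w-u$ are concave, and they are bounded in absolute value by $8\epsilon_i\omega_i$ and $20\epsilon_i\omega_i$ respectively. The total variation of a concave sequence is at most four times its supremum norm. So $w-v$ has total variation at most $112\epsilon_i\omega_i$ on $J$.

Using $\ln t\le t-1$, then Abel summation and (6), we obtain

$$\sum_{j\in J}\ln\frac{w_je^{-w_jd_j}}{v_je^{-v_jd_j}}\le\sum_{j\in J}(w_j-v_j)\Big(\frac1{v_j}-d_j\Big)\le124\,\epsilon_iM_J,$$

where

$$M_J=\max_t\Big|\sum_{j\in J,\ j\le t}\frac{\omega_i}{v_j}(1-v_jd_j)\Big|$$

does not depend on $w$.

*Step 3: integration.* Under $P_v$, the variables $M_J$ are independent. A standard exponential $\xi$ satisfies $Ee^{\theta(\xi-1)}\le e^{\theta^2}$ for $|\theta|\le1/2$. Apply Doob's $L^2$ inequality to the exponentials of $\pm\theta/2$ times the partial sums. This gives $E_ve^{\theta M_J}\le8e^{\theta^2|J|}$ for $0\le\theta\le1/2$. With $\theta=124\epsilon_i$, the coordinates $j>k_0$ contribute to the integral a factor of at most

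$$\prod_i8^{2m_i}e^{C\epsilon_i^2|I_i|}\le e^{C\sum_im_i}\le e^{C\Psi}.$$

For $j\le k_0$, we have $\omega_{i_0}/(2k_0)\le w_j\le2\omega_{i_0}$. The supremum of $w_je^{-w_jd_j}$ over this range has integral at most $4k_0$. So these coordinates contribute a constant factor. □

We can now finish the proof of Theorem 2. Let $d$ be a positive vector. Since $e^{|d|}\ge|d|^n/n!$, we have $U(d)\ge f_1(d)\,\mathrm{vol}\,D(d)$. If $\hat w\in\mathcal W_0$, Propositions 3(a) and 6 give

$$\frac1{U(d)}\le e^{C\Psi}\,\frac{f_{\hat w}(d)}{f_1(d)}.$$

If $\hat w\notin\mathcal W_0$, Proposition 3(b) gives $w\in\mathcal W_0$ with $\min(N,1/U(d))\le e^{\bar\ell}\le f_w(d)/f_1(d)$. In both cases,

$$\min\big(N,1/U(d)\big)\,f_1(d)\le e^{C\Psi}\sup_{w\in\mathcal W_0}f_w(d).$$

Integrating, and using (1) and Proposition 7, we obtain $E|\mathrm{LND}(X)|\le e^{C\Psi}$. This completes the proof of Theorem 2. □

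## 5 OTHER RANDOM INSTANCES

The limit $\nu_n$ does not require the objectives to be independent or identically distributed.

**Proposition 8** *Let the points of $X$ be drawn independently from a bounded density on $[0,1]^n$ that is continuous and positive at $\mathbf 1$. Then $E|\mathrm{LND}(X)|\to\nu_n$ as $N\to\infty$.*

*Proof:* Let $f$ be the density of the regret vector $u=\mathbf 1-x$. Let $\Delta(u)$ be the set of $u'\ge0$ with $\mathbf 1-u'\succsim_L\mathbf 1-u$. This set is star-shaped about $0$, lies in $[0,\|u\|_\infty]^n$, and satisfies $\Delta(tu)=t\Delta(u)$. By Proposition 1, its volume $V(u)$ is at least $\|u\|_\infty^n/n!$.

Choose $\delta\in(0,1]$ such that $f\ge f(0)/2$ on $[0,\delta]^n$. For $u\in[0,1]^n$, the inclusion $\delta\Delta(u)\subseteq\Delta(u)$ gives $\int_{\Delta(u)}f\ge\delta^nf(0)V(u)/2$. After the substitution $u=N^{-1/n}z$, dominated convergence therefore gives

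$$N\int f(u)\Big(1-\int_{\Delta(u)}f\Big)^{N-1}du\ \longrightarrow\ \int_{\mathbb R^n_+}f(0)e^{-f(0)V(z)}dz .$$

By homogeneity of $V$, the limit does not depend on $f(0)$. It thus equals its value in the uniform case. □

With several states, the value vectors of different policies are dependent. The expected size of the Lorenz set is nevertheless bounded in the number of actions.

**Proposition 9** *Consider a MOMDP with arbitrary fixed transitions and independent rewards $r(s,a)$ uniform on $[0,1]^n$. If $\eta=(1-\gamma)\min_s\mu_s>0$, then the expected number of policies that are Lorenz-optimal among deterministic policies is at most $(1+|S|(n/\eta)^n)^{|S|}$.*

*Proof:* The value vector of $\pi$ is a convex combination of the vectors $r(s,\pi(s))$, with all weights at least $\eta$. The variables $u_{sa}=\|\mathbf 1-r(s,a)\|_\infty^n$ are independent and uniform on $[0,1]$. Let $u_*=\max_s\min_au_{sa}$ and $Q=(n/\eta)^n$.

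Some policy has all its regrets at most $u_*^{1/n}$, and so satisfies $k-L_k\le nu_*^{1/n}$ for all $k$. A policy that uses an action with $u_{sa}>Qu_*$ satisfies $k-L_k>nu_*^{1/n}$ for all $k$, and is therefore L-dominated.

Condition on the minima $\min_au_{sa}$. The numbers of actions with $u_{sa}\le Qu_*$ in the different states are then independent, each with mean at most $1+Q|A|u_*$. So the expected count is at most $E(1+Q|A|u_*)^{|S|}$. Since $P(|A|u_*>t)\le|S|e^{-t}$, we have $E(|A|u_*)^{|S|}\le|S|\cdot|S|!\le|S|^{|S|}$. Minkowski's inequality concludes the proof. □

## 6 CONCLUSION

We have determined, up to a constant in the exponent, the number of Lorenz-optimal solutions among independent uniform tradeoffs, for every number of solutions and objectives. Its expectation never exceeds $\exp(O(n^{1/5}))$. The solutions that maximize a generalized Gini function already account for this order.

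The exact Lorenz set is thus a practical target on such instances. One can scan the solutions by decreasing total reward and compare each with those already kept, at an expected cost of at most $Ne^{C\Psi}$ dominance tests.

Our sharp bounds concern independent tradeoffs. For several states, Proposition 9 gives only a crude dependence on $n$, and we do not know whether $\exp(O(n^{1/5}))$ remains valid for fixed $|S|$ and $\eta$. Another open direction is the case of randomized policies, where one would count the faces of the Lorenz set.
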